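# No Third Primitive: Converse Theorems for Stable Assemblies of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large recurrent networks can be made provably stable by wiring contracting modules together with two primitives, hierarchy and linear negative feedback. We prove that there is no other way. A Lipschitz coupling preserves contraction, for all modules that contract in given metrics, if and only if it is a hierarchy of linear negative-feedback blocks. The classification extends to arbitrary norms, where feedback is confined to Euclidean directions. It has a counterpart for state-dependent metrics, where the admissible loops are the gradient dynamics of pairwise zero-sum games. We then suppose that each module has at least two neurons and contracts at a known rate, and again characterize the safe couplings exactly. For a linear coupling of $p$ such modules, the semidefinite negative-feedback test overestimates the required rate by a factor of at most $4\ln(2p+2)$, and this logarithmic order is attained.

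## 1 Introduction

A modular system is useful to the extent that its parts can change without breaking the whole. Brain areas adapt while wired to one another, and the subnetworks of a large model are retrained or replaced one at a time. In a recurrent system the first thing at risk is stability, because stable parts placed in a loop can be unstable together.

Kozachkov, Ennis and Slotine (2022) asked which connections between stable recurrent neural networks (RNNs) keep the assembly stable, whatever the modules are. They gave two sufficient primitives, hierarchy and generalized negative feedback, and showed that the resulting networks train well. Their construction makes three choices that look like conveniences: feedback is linear, it is antisymmetric, and it joins modules that contract in constant metrics. If these choices could be relaxed, there would be larger families of stable architectures and more realistic stable models of interacting brain areas. Deciding this requires necessary conditions, and we supply them.

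### 1.1 Contraction Analysis

In a contracting system, any two trajectories with the same input approach each other exponentially (Lohmiller and Slotine, 1998). Contraction is preserved by hierarchies, by negative feedback and by couplings of small gain (Slotine, 2003; Tabareau and Slotine, 2006). It can be certified with norms assembled from the norms of the modules (Russo et al., 2013). For single RNNs there are non-Euclidean conditions (Jafarpour et al., 2021) and semidefinite ones (Gokhale et al., 2026). These results give sufficient conditions for contraction.

The closest converses come from robust control. Diagonal scaling is necessary for a linear system to tolerate all block-diagonal time-varying operators of bounded gain (Megretski and Treil, 1993; Shamma, 1994), and passivity theorems have converses too (Khong and van der Schaft, 2018). The perturbations in those theorems may have unlimited memory. Our modules have a fixed number of neurons, and the coupling may be nonlinear. The difference matters, because the scaled test turns out to be inexact here (Theorem 6). Sign stability (Quirk and Ruppert, 1965; Angulo and Slotine, 2017) concerns a different problem, in which the strengths of the connections are also unknown.

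We make three contributions:

- We prove that the two primitives generate every coupling that automatically preserves contraction. To our knowledge this is the first converse to the combination properties of contraction analysis.
- We determine which norms and which state-dependent metrics allow a module to take part in feedback.
- We characterize the couplings that are safe for modules of a known rate, and show that the worst-case conservatism of the negative-feedback test is $\Theta(\log p)$.

## 2 Network of Networks Model

We study $p$ modules with states $x_i\in\mathbb R^{n_i}$, governed by

$$\dot x_i=f_i(x_i,t)+h_i(x)+u_i(t),\qquad i=1,\dots,p.\tag{1}$$

The local dynamics $f_i$ are Lipschitz in $x_i$, uniformly in $t$. Both $f_i$ and the input $u_i$ are piecewise continuous in $t$. The *coupling* $h$ is globally Lipschitz. It describes connections between modules only, so $h_i$ does not depend on $x_i$. Up to a rescaling of time, the model of Kozachkov et al. has $f_i=-x_i+W_i\phi(x_i)$ and $h(x)=Lx$.

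Each module has a norm $|\cdot|_i$, with matrix measure $\mu_i$ (Appendix A.1). The module *has rate* $\lambda$ if $\mu_i(\partial f_i/\partial x_i)\le-\lambda$ for all $t$ and almost all $x_i$. A *constant metric* $M_i\succ0$ is the case $|a|_i^2=a^TM_ia$.

We impose no metric on the assembly. We call (1) *contracting* if there are $b,\beta>0$ such that any two solutions with the same input satisfy

$$|x(t)-y(t)|\le b\,e^{-\beta(t-s)}|x(s)-y(s)|\qquad(t\ge s).$$

For $\lambda\ge0$, the coupling is **$\lambda$-safe** if (1) is contracting for every choice of modules with rates greater than $\lambda$. It is **safe** if it is $0$-safe.

### 2.1 Only Negative Feedback and Hierarchy Preserve Stability

All proofs are in Appendix C.

**Theorem 1 (Completeness of the Two Primitives).** *Give the modules constant metrics $M_i$. The coupling $h$ is safe if and only if there are weights $k_i>0$ and an ordered partition of the modules into levels such that, within each level $C$,*

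$$h_i(x)=\sum_{j\in C}L_{ij}x_j+g_i(v),\qquad k_iM_iL_{ij}=-k_jL_{ji}^TM_j\qquad(i,j\in C).\tag{2}$$

*Here $v$ is the state of the earlier levels, and the $g_i$ are arbitrary Lipschitz functions.*

*If $h$ is not of this form, there are time-invariant contracting modules and a bounded periodic input for which (1) has an unstable periodic solution.*

The matrices in (2) are exactly those of the form $L_{ij}=B_{ij}-\tilde M_i^{-1}B_{ji}^T\tilde M_j$ with $\tilde M_i=k_iM_i$. This is the parameterization of Kozachkov et al. Together with hierarchy, it therefore omits no safe coupling.

Linearity of the feedback is a conclusion of the theorem. A rectifying or saturating connection that lies on a loop can always be destabilized. So can a one-way connection on a loop, however weak.

**RNN modules suffice.** The converse holds within the trained architecture itself, if the weights of the modules may change over time.

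**Corollary 1.** *Let $\phi$ be the ReLU, let the $M_i$ be diagonal, and suppose that $h(x)=Lx$ is not of the form (2). Then there are periodic, piecewise constant inputs and weights, with $W_i(t)^TM_iW_i(t)\prec M_i$, for which*

$$\dot x_i=-x_i+W_i(t)\phi(x_i)+\sum_jL_{ij}x_j+u_i(t)$$

*has an unstable equilibrium.*

The constraint on $W_i$ is the one that defines the SVD Combo Net of Kozachkov et al.

## 3 Other Ways to Measure Local Contraction

RNNs are often certified in non-Euclidean norms, so we ask whether such modules have a feedback primitive of their own. Call a vector $e$ *Euclidean* for $|\cdot|_i$ if there is a linear functional $\ell_e$ with

$$|a+te|_i^2=|a|_i^2+2t\,\ell_e(a)+t^2|e|_i^2\qquad\text{for all }a\text{ and }t.\tag{3}$$

These vectors form a subspace $H_i$, and there is a matrix $M_i\succeq0$ with $\ell_e(a)=a^TM_ie$ for $e\in H_i$ (Appendix A.2). For a constant metric, $H_i$ is the whole space and $M_i$ is the metric.

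**Theorem 2 (Arbitrary Norms).** *Theorem 1 holds for arbitrary module norms, with $M_i$ as above, once (2) is supplemented by the condition $\operatorname{range}(L_{ij})\subseteq H_i$.*

A weighted $\ell_q$ norm with $q\ne2$ has $H_i=\{0\}$ in dimension at least two. A module known only to contract in such a norm cannot lie on any loop of a safe coupling.

The mechanism is related to a known fact about Banach spaces: continuous groups of isometries of unconditional sums mix only Hilbertian components (Kalton and Wood, 1976; Rosenthal, 1986). In our problem, both the norm and the isometries have to be derived from stability.

### 3.1 What Do State-Dependent Metrics Allow?

Now let $M_i(x_i)$ be smooth metrics, uniformly bounded and uniformly positive definite. In this subsection $h$ is smooth, and only the blocks $\partial h_i/\partial x_j$ with $i\neq j$ need be bounded. We also let $h_i$ depend on $x_i$, and we absorb the inputs into the $f_i$, which need only be smooth in $x_i$.

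Put $F_i=\partial(f_i+h_i)/\partial x_i$. The modules *contract along a trajectory* if, for some $\epsilon>0$,

$$\dot M_i+M_iF_i+F_i^TM_i\preceq-2\epsilon M_i$$

holds along it for every $i$. The coupling is *safe along trajectories* if, for all local dynamics, every such trajectory has an exponentially stable variational equation.

**Theorem 3 (State-Dependent Metrics).** *The coupling is safe along trajectories if and only if there are ordered levels, weights $k_i>0$, and smooth functions $g_i$ and $U_{ij}$ such that, within each level $C$,*

$$h_i(x)=g_i(x_i,v)+\frac1{k_i}M_i(x_i)^{-1}\sum_{j\in C\setminus\{i\}}\nabla_{x_i}U_{ij}(x_i,x_j,v),\tag{4}$$

*with $U_{ij}(x_i,x_j,v)=-U_{ji}(x_j,x_i,v)$.*

*Suppose in addition that each $h_i$, with the other modules frozen, is a Killing field of $M_i$, meaning that its flow preserves $M_i$. Then the metric of every module on a loop is isometric to a product with a Euclidean line.*

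In (4), each module follows the natural gradient of its payoff in a game whose pairwise interactions are zero-sum. Contraction of such game dynamics was studied by Wensing and Slotine (2020). The theorem shows that no other loops qualify.

The Killing condition says that signals from other modules do not alter the contraction rate of a module. Under that condition, feedback requires a direction in which the metric is flat.

## 4 With a Known Rate, Negative Feedback Is Complete Up to a Logarithm

We return to the setting of Section 2. Modules with a guaranteed rate tolerate more couplings, as small-gain theorems show. A *composite norm* is a norm $\|x\|=N\big((|x_i|_i)_i\big)$ in which $N$ is a norm that is monotone in the absolute values of its arguments. A *component* is a strongly connected component of the graph with an edge $j\to i$ whenever $h_i$ depends on $x_j$.

**Theorem 4 (Exact Criterion).** *Let every $n_i\ge2$, and let the module norms be arbitrary. Then $h$ is $\lambda$-safe if and only if each component $C$ has a composite norm in which $\mu(\partial h_C/\partial x_C)\le\lambda$ almost everywhere.*

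One certificate thus serves all choices of modules, but it need not be quadratic. To measure the cost of insisting on a quadratic one, take constant metrics and $h(x)=Lx$. Let $\lambda_*(L)$ be the least $\lambda\geq0$ for which $L$ is $\lambda$-safe, and let

$$\lambda_{\rm fb}(L)=\inf\big\{\lambda:\ \tilde ML+L^T\tilde M\preceq2\lambda\tilde M\ \text{ for some }\tilde M=\operatorname{BlockDiag}(k_iM_i),\ k_i>0\big\}.$$

This test splits $L$ into negative feedback and a symmetric remainder, which the modules must absorb. For each $\lambda$ it is a semidefinite feasibility problem in $p$ variables.

**Theorem 5 (Logarithmic Converse).** *Let every $n_i\ge2$. Let $\chi$ be the chromatic number of the graph that joins $i$ and $j$ when $L_{ij}$ or $L_{ji}$ is nonzero. Then*

$$\lambda_*(L)\le\lambda_{\rm fb}(L)\le4\ln(2\chi+2)\,\lambda_*(L).$$

The factor depends neither on the sizes of the modules nor on the strength of the feedback. We always have $\chi\le p$. If each module has a bounded number of neighbors, the factor is independent of $p$.

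**Theorem 6 (The Logarithm Is Necessary).** *There is a constant $c$ such that, for every large $p$, some linear coupling of $p$ two-neuron modules has $\lambda_{\rm fb}(L)\ge\frac12$ and $\lambda_*(L)\le c/\ln p$.*

## 5 Discussion

Hierarchy and negative feedback were introduced as tools for building stable assemblies. Theorems 1 and 2 show that they also describe every wiring whose stability is independent of what its contracting modules do.

For neuroscience, this gives a dichotomy. Loops between areas can be stable by their wiring alone only if they are reciprocal, balanced and effectively linear. Otherwise stability must rely on more information about the areas, such as a minimum contraction rate.

For machine learning, Theorem 5 bounds the possible gain from a better combination rule. A rule that uses only the metrics and the common rate of the modules cannot lower the required rate by more than a logarithmic factor. Theorem 6 shows that non-quadratic certificates can achieve a gain of that order in dense assemblies.

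## References

- N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. *Invent. Math.* 163, 2006.
- M. T. Angulo and J.-J. Slotine. Qualitative stability of nonlinear networked systems. *IEEE Trans. Automat. Control* 62, 2017.
- N. E. Barabanov. Lyapunov indicator of discrete inclusions I. *Autom. Remote Control* 49, 1988.
- M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *PNAS* 36, 1950.
- A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.
- S. Jafarpour, A. Davydov, A. V. Proskurnikov and F. Bullo. Robust implicit networks via non-Euclidean contractions. *NeurIPS*, 2021.
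- N. J. Kalton and G. V. Wood. Orthonormal systems in Banach spaces and their applications. *Math. Proc. Cambridge Philos. Soc.* 79, 1976.
- B. S. Kashin and S. J. Szarek. On the Gram matrices of systems of uniformly bounded functions. *Proc. Steklov Inst. Math.* 243, 2003.
- S. Z. Khong and A. van der Schaft. On the converse of the passivity and small-gain theorems for input-output maps. *Automatica* 97, 2018.
- S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, vol. I. Interscience, 1963.
- L. Kozachkov, M. Ennis and J.-J. Slotine. RNNs of RNNs: recursive construction of stable assemblies of recurrent neural networks. *NeurIPS*, 2022. arXiv:2106.08928.
- W. Lohmiller and J.-J. Slotine. On contraction analysis for non-linear systems. *Automatica* 34, 1998.
- A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.
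- A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86, 1999.
- J. Quirk and R. Ruppert. Qualitative economics and the stability of equilibrium. *Rev. Econ. Stud.* 32, 1965.
- H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.
- H. Rosenthal. Functional Hilbertian sums. *Pacific J. Math.* 124, 1986.
- G. Russo, M. di Bernardo and E. D. Sontag. A contraction approach to the hierarchical analysis and design of networked systems. *IEEE Trans. Automat. Control* 58, 2013.
- J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control* 39, 1994.
- J.-J. Slotine. Modular stability tools for distributed computation and control. *Int. J. Adapt. Control Signal Process.* 17, 2003.
- N. Tabareau and J.-J. Slotine. Notes on contraction theory. arXiv:nlin/0601011, 2006.
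- P. M. Wensing and J.-J. Slotine. Beyond convexity: contraction and global convergence of gradient descent. *PLoS ONE* 15, 2020.

# Appendix

## A Extended Background

### A.1 Matrix Measures

The measure of a matrix in a norm $\|\cdot\|$ is $\mu(A)=\lim_{t\downarrow0}(\|I+tA\|-1)/t$. We use the following standard facts.

- The measure is subadditive and positively homogeneous, and $\mu(A)\le\|A\|$.
- $\mu(A)\le\lambda$ if and only if $\|e^{tA}\|\le e^{\lambda t}$ for all $t\ge0$.
- Say that $\xi$ *norms* $x$ if $\xi^Tx=\|x\|$ and $\xi^Ty\le\|y\|$ for all $y$. In that case $\xi^TAx\le\mu(A)\|x\|$.
- A norm that is unchanged by sign changes of the coordinates is monotone, and so is its dual.
- In a composite norm, a block-diagonal $A$ has $\mu(A)\le\max_i\mu_i(A_i)$.

For a Lipschitz map $h$, let $\mathcal J(h)$ be the essential range of its Jacobian. This is a compact set. The Jacobians of a mollification of $h$ lie in its convex hull. Hence $h(x)-h(y)=J(x-y)$ for some $J$ in that hull.

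### A.2 The Euclidean Part of a Norm

Write $a^*$ for any subgradient of $\frac12|\cdot|^2$ at $a$. For a unit vector $a$, these are the functionals that norm $a$. By differentiating or integrating in $t$, we see that (3) is equivalent to

$$a^{*T}e=\ell_e(a)\qquad\text{for all }a\text{ and all }a^*.\tag{5}$$

So the Euclidean vectors form a subspace $H$, and $e\mapsto\ell_e$ is linear. By (3), $\ell_e(e')$ is an inner product on $H$ that induces the norm. If $(e_k)$ is an orthonormal basis of $H$, then $M=\sum_k\ell_{e_k}\ell_{e_k}^T$ satisfies $a^TMe=\ell_e(a)$ for $e\in H$. In particular, $M$ is injective on $H$.

Consider the $\ell_q$ norm, with standard basis $(b_k)$. Taking $a=a^*=b_k$ in (5) gives $\ell_e(a)=a^Te$. For $a=b_k\pm b_l$ with $k\neq l$, we may take $a^*=2^{2/q-1}a$. If $q\ne2$, this forces $(b_k\pm b_l)^Te=0$, so $e=0$. Weighted norms follow by a change of coordinates.

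## B Extended Discussion

### B.1 Limitations

Safety is a worst-case property. An unsafe coupling may still be stable with particular modules, and Corollary 1 makes no claim about RNN modules with frozen weights. Theorem 3 tests the coupling against modules that contract along a trajectory, which form a larger class than globally contracting modules. Theorems 4 and 5 exclude single-neuron modules, although Theorems 1–3 include them. We do not treat transmission delays.

## C Proofs for Main Results

### C.1 From Safety to a Common Norm

Let $\mathcal J$ be a nonempty bounded set of matrices with zero diagonal blocks. Except in the proof of Theorem 3, it is $\mathcal J(h)$. Draw an edge $j\to i$ if $J_{ij}\ne0$ for some $J\in\mathcal J$. Order the components so that all edges between them point forward. Each $J$ is then block triangular, with diagonal blocks $J_C$.

Let $\mathcal W$ be the set of block-diagonal matrices whose blocks have operator norm at most one in the module norms. Put

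$$\mathcal A_c=\{c(W-I):W\in\mathcal W\},\qquad \mathcal A_\infty=\bigcup_{c>0}\mathcal A_c.$$

Every block of such a matrix has nonpositive measure. For $\mathcal A=\mathcal A_1$ or $\mathcal A_\infty$, we say that $\mathcal J$ *passes the test* $(\mathcal A,\lambda)$ if every finite product

$$\Phi=e^{s_m(J_m+A_m-\lambda I)}\cdots e^{s_1(J_1+A_1-\lambda I)},\qquad J_k\in\mathcal J,\ A_k\in\mathcal A,\ s_k\ge0,\tag{6}$$

has spectral radius at most one.

**Lemma 1 (Sufficiency).** *Suppose that all $J\in\mathcal J$ are block triangular with respect to ordered levels $C_1,C_2,\dots$, and that each level has a composite norm with $\mu(J_C)\le\lambda$ for all $J$. Let $J(t)\in\operatorname{conv}\mathcal J$, and let $A(t)$ be block diagonal with $\mu_i(A_i(t))\le-\lambda-\epsilon$, where $\epsilon>0$. Then the solutions of $\dot\delta=(A(t)+J(t))\delta$ decay exponentially, with uniform constants. In particular, if $\mathcal J=\mathcal J(h)$, then $h$ is $\lambda$-safe.*

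*Proof.* For some constant $b$ and almost all $t$,

$$\tfrac d{dt}\|\delta_{C_l}\|\le-\epsilon\|\delta_{C_l}\|+b\sum_{l'<l}\|\delta_{C_{l'}}\|.$$

So $\sum_l\eta^l\|\delta_{C_l}\|$ decays at rate $\epsilon/2$ when $\eta>0$ is small. By Appendix A.1, the difference of two solutions of (1) satisfies an equation of this type. ∎

**Lemma 2 (Realization).** *If $\mathcal J(h)$ fails the test $(\mathcal A_\infty,\lambda)$, then there are time-invariant modules of rate greater than $\lambda$ and a bounded periodic input for which (1) has an unstable periodic solution.*

*Proof.* Take a product (6) with spectral radius above one. This property survives small perturbations. Every neighborhood of $J_k$ contains the Jacobian of $h$ on a set of positive measure. We may therefore assume that $J_k=Dh(c^k)$, where $h$ is differentiable at $c^k$ and the points $c_i^1,\dots,c_i^m$ are distinct for each $i$.

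Choose $\epsilon>0$ so that $\Psi=e^{-2\epsilon\sum s_k}\Phi$ still has spectral radius above one. Define

$$f_i(y)=-(\lambda+2\epsilon)y+\sum_k\psi\big(|y-c_i^k|_i\big)\,A_{k,i}\,(y-c_i^k),$$

where $A_{k,i}$ is the $i$th block of $A_k$. The cutoff $\psi$ takes values in $[0,1]$ and equals one near zero. Its support is small enough that the terms of the sum have disjoint supports. We let it fall from one to zero linearly in $\ln r$, slowly enough that $r|\psi'(r)|\,\|A_{k,i}\|\le\epsilon$ for all $k$ and $i$. Then $f_i$ is Lipschitz and has rate $\lambda+\epsilon$.

Let $\bar x(t)$ be the periodic path that rests at $c^k$ for time $s_k$ and then moves linearly to the next point in time $\eta$. It solves (1) for the input $u=\dot{\bar x}-f(\bar x)-h(\bar x)$.

During the $k$th rest, the flow has derivative $e^{s_k(J_k+A_k-(\lambda+2\epsilon)I)}$ at $c^k$. During a move, a deviation from $\bar x$ changes by a relative amount $O(\eta)$, because the Lipschitz constant of $f+h$ does not depend on $\eta$. So, given $\kappa>0$, we can fix $\eta$ such that one period maps each sufficiently small deviation $\delta$ to $\Psi\delta$, up to an error of at most $\kappa\|\delta\|$.

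Split $\delta=\delta_++\delta_-$ along the spectral subspaces of $\Psi$, with $\delta_+$ belonging to the eigenvalues of largest modulus. In suitable norms,

$$\|\Psi\delta_+\|\ge a\|\delta_+\|,\qquad\|\Psi\delta_-\|\le b\|\delta_-\|,\qquad a>\max(1,b).$$

Use $\|\delta\|=\max(\|\delta_+\|,\|\delta_-\|)$, and choose $\kappa$ with $a-\kappa>\max(1,b+\kappa)$. A small nonzero deviation with $\|\delta_+\|\ge\|\delta_-\|$ keeps that property. It grows by a factor of at least $a-\kappa$ per period until it leaves a fixed neighborhood of zero. ∎

The next lemma constructs an extremal norm, in the spirit of Barabanov (1988). Its trace argument is a standard one for matrix semigroups (Radjavi and Rosenthal, 2000).

**Lemma 3 (Common Norm).** *If $\mathcal J$ passes the test $(\mathcal A,\lambda)$, then each component $C$ has a norm in which $\mu(J_C+A_C)\le\lambda$ for all $J\in\mathcal J$ and $A\in\mathcal A$.*

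*Proof.* By triangularity, the $C$-blocks of the products (6) form a semigroup $\mathcal S$. It contains $I$, and its elements have spectral radius at most one.

The span of $\mathcal S$ is an algebra. Differentiating at $s=0$ shows that it contains every $J_C+A_C$. Since $0\in\mathcal A$, it contains every $J_C$ and every $W_C$, and hence all block-diagonal matrices. For an edge $j\to i$ in $C$, multiply a suitable $J_C$ on both sides by block-diagonal matrices. This shows that the algebra contains all matrices supported on block $(i,j)$. By strong connectivity, it is the full matrix algebra.

Choose a basis $(\Phi_a)$ of this algebra inside $\mathcal S$. For $\Phi\in\mathcal S$, each $|\operatorname{tr}(\Phi\Phi_a)|$ is at most $\sum_{i\in C}n_i$. Thus $\mathcal S$ is bounded. Every element of $\mathcal S$ is nonexpansive in the norm $\|x\|=\sup_{\Phi\in\mathcal S}|\Phi x|$. ∎

**Lemma 4 (The Norm Sees Only Module Lengths).** *Suppose that a norm on $C$ satisfies $\mu(W_C-I)\le0$ for all $W\in\mathcal W$. Then there are $k_i>0$ such that $\|a\|^2=k_i|a|_i^2$ whenever $a$ is supported on module $i$. If every $n_i\ge2$, the norm is composite.*

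*Proof.* If $|y_i|_i\le|x_i|_i$ for all $i$, then $y=W_Cx$ for some $W\in\mathcal W$ with blocks of rank at most one. Hence $\xi^Ty\le\xi^Tx$ whenever $\xi$ norms $x$.

Let $x(s)$ be a Lipschitz path on which every $|x_i(s)|_i$ is constant. Fix an interior time $s$ at which both $x$ and $\|x\|$ are differentiable, and let $\xi$ norm $x(s)$. The function $\xi^Tx(\cdot)$ has a maximum at $s$, and $\|x(\cdot)\|-\xi^Tx(\cdot)$ has a minimum there. Both derivatives vanish, so $\|x\|$ has derivative zero almost everywhere and is constant along the path.

In dimension at least two, spheres are connected by Lipschitz paths. In dimension one, $\|a\|=\|-a\|$. This gives the constants $k_i$. If every $n_i\ge2$, then $\|x\|$ depends only on the lengths $|x_i|_i$. For fixed unit vectors $a_i$, the norm $N(r)=\|(r_ia_i)_i\|$ is then unchanged by sign changes, and hence monotone. ∎

### C.2 Proof of Theorems 1 and 2 and Corollary 1

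The key observation is that a coupling between distinct modules preserves volume. If it expands no distance, it cannot shrink any either.

**Proposition 1 (Rigidity).** *If $\mathcal J$ passes the test $(\mathcal A_1,0)$, then there are $k_i>0$ such that, for all $J\in\mathcal J$ and all $i,j$ in the same component,*

$$\operatorname{range}(J_{ij})\subseteq H_i,\qquad k_iM_iJ_{ij}=-k_jJ_{ji}^TM_j.\tag{7}$$

*Proof.* Give the component $C$ the norm of Lemma 3. Taking $A=0$ shows that $e^{tJ_C}$ maps the unit ball into itself for $t\geq0$. Its determinant is one, because $\operatorname{tr}J_C=0$. It therefore maps the ball onto itself, and so $\mu(-J_C)\le0$. It follows that

$$\mu(W_C-I)\le\mu(J_C+W_C-I)+\mu(-J_C)\le0\qquad(W\in\mathcal W).$$

Lemma 4 now supplies weights $k_i$ that do not depend on $J$.

Fix $i\ne j$ in $C$. Take unit vectors $a$ and $b$ in these two modules, with norming functionals $a^*$ and $b^*$. Let $P$ be the block-diagonal projection with blocks $aa^{*T}$ at $i$, $bb^{*T}$ at $j$, and zero elsewhere. Its blocks have norm at most one, so $e^{t(P-I)}$ is nonexpansive. Letting $t\to\infty$ gives $\|P\|\le1$.

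Let $T$ be the restriction of $PJ_C$ to the plane spanned by $a$ and $b$. On this plane $I+tT=P(I+tJ_C)$, so $\mu(T)\le0$. Since $J_{ii}$ and $J_{jj}$ vanish,

$$Tb=\alpha a,\qquad Ta=\beta b,\qquad\text{where }\alpha=a^{*T}J_{ij}b,\quad\beta=b^{*T}J_{ji}a.$$

If $\alpha\beta>0$, or if exactly one of $\alpha,\beta$ is zero, then $e^{tT}$ is unbounded. So either $\alpha=\beta=0$, or $\alpha\beta=-\nu^2$ with $\nu>0$.

In the second case $e^{tT}$ is periodic and nonexpansive, hence an isometry. A quarter period sends $a$ to $(\beta/\nu)b$. Therefore $k_i=k_j\beta^2/\nu^2=-k_j\beta/\alpha$. In both cases,

$$k_i\,a^{*T}J_{ij}b+k_j\,b^{*T}J_{ji}a=0.\tag{8}$$

By homogeneity, (8) holds for all $a,b$ and all subgradients $a^*,b^*$. For fixed $b$ and $b^*$, it says that $a^{*T}J_{ij}b$ is a linear function of $a$. By (5), $J_{ij}b\in H_i$, and this function is $a^TM_iJ_{ij}b$. The same holds with $i$ and $j$ exchanged, so (8) becomes (7). ∎

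*Necessity in Theorem 2.* Suppose that no time-invariant contracting modules and bounded periodic input produce an unstable periodic solution. This holds in particular when $h$ is safe. By Lemma 2, $\mathcal J(h)$ passes the test $(\mathcal A_1,0)$, so (7) holds. Take the components as levels.

Conditions (7) are linear in $J$, so the Jacobians of any mollification $\bar h$ of $h$ satisfy them. Put $\tilde M=\operatorname{BlockDiag}(k_iM_i)_{i\in C}$ and $\omega=\tilde M\bar h_C$. Then $\partial_a\omega_b=-\partial_b\omega_a$ for all scalar coordinates $a,b$ of $x_C$. Applying this three times gives

$$\partial_c\partial_b\omega_a=-\partial_c\partial_a\omega_b=\partial_a\partial_b\omega_c=-\partial_b\partial_c\omega_a,\tag{9}$$

so these second derivatives vanish. The columns of $\partial\bar h_C/\partial x_C$ lie in $\bigoplus_iH_i$, where $\tilde M$ is injective. Hence $\bar h_C$ is affine in $x_C$.

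Passing to the limit gives $h_C(x)=L(v)x_C+g(v)$. The Lipschitz bound in $v$ holds uniformly in $x_C$, so $L(v)$ is constant. It satisfies (7), which proves (2) and the range condition.

*Sufficiency in Theorem 2.* On each level, use the composite norm $\|x\|^2=\sum_ik_i|x_i|_i^2$. By (3) and (2),

$$\|x+tLx\|^2=\|x\|^2+2t\,x^T\tilde MLx+t^2\|Lx\|^2=\|x\|^2+t^2\|Lx\|^2.$$

So $\mu(L)=0$ on the level, and Lemma 1 applies. Theorem 1 is the case $H_i=\mathbb R^{n_i}$. ∎

*Proof of Corollary 1.* By Proposition 1, $\{L\}$ fails the test $(\mathcal A_1,0)$. Take a product (6) of spectral radius above one, with $A_k=W^k-I$. Switch periodically among the weights $(1-\epsilon)W^k$, with dwell times $s_k$. These weights satisfy the stated constraint.

Choose the input that keeps the state at a fixed point with positive coordinates. Near that point $\phi$ is the identity. The period map of deviations is therefore linear, and it tends to (6) as $\epsilon\to0$. For small $\epsilon$, its spectral radius exceeds one. ∎

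### C.3 Proof of Theorem 3

Put $\Theta_i=M_i^{1/2}$. In the coordinates $z_i=\Theta_i\delta_i$, the variational equation is $\dot z=(A(t)+\hat J(x(t)))z$. Here $A$ is block diagonal, $\hat J$ has zero diagonal blocks, and

$$A_i=(\dot\Theta_i+\Theta_iF_i)\Theta_i^{-1},\qquad \hat J_{ij}=\Theta_i\frac{\partial h_i}{\partial x_j}\Theta_j^{-1}.$$

Contraction along the trajectory means that $A_i+A_i^T\preceq-2\epsilon I$. Let $\mathcal J$ be the set of all matrices $\hat J(x)$, and use Euclidean module norms.

*Sufficiency.* Differentiating (4) gives $k_i\hat J_{ij}=-k_j\hat J_{ji}^T$ within each level. Lemma 1 applies with $\|z\|^2=\sum_ik_i|z_i|^2$.

*Necessity.* Any continuous, piecewise linear path $x(t)$ is a trajectory for

$$f_i(y,t)=\dot x_i(t)-h_i(x(t))+N_i(t)\big(y-x_i(t)\big).$$

By choosing $N_i(t)$, we can prescribe $A_i(t)$ freely. Given a product (6) with $\lambda=0$ and $J_k=\hat J(c^k)$, use the periodic path of Lemma 2. Prescribe $A=A_k-\epsilon I$ during the rests and $A=-\epsilon I$ during the moves. As $\epsilon$ and the durations of the moves tend to zero, the period map tends to the given product. Safety along trajectories therefore implies that $\mathcal J$ passes the test $(\mathcal A_1,0)$.

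Apply Proposition 1. Fix a component and the upstream state $v$, and put $\omega_i=k_iM_ih_i$. For $i\ne j$ in the component, the matrices $G_{ij}=\partial\omega_i/\partial x_j$ satisfy $G_{ij}=-G_{ji}^T$. Identity (9) holds for coordinates in three distinct modules, so $G_{ij}$ depends only on $x_i$ and $x_j$. Define

$$U_{ij}=\int_0^1\!\!\int_0^1x_i^TG_{ij}(sx_i,tx_j)\,x_j\,ds\,dt.$$

Then $U_{ij}=-U_{ji}$. The columns of $G_{ij}$ are gradients in $x_i$, so $\nabla_{x_i}U_{ij}=\int_0^1G_{ij}(x_i,tx_j)x_j\,dt$. The rows of $G_{ij}$ are gradients in $x_j$, so the Jacobian of this expression in $x_j$ is $G_{ij}$. Thus $\omega_i-\sum_j\nabla_{x_i}U_{ij}$ depends only on $x_i$ and $v$. This proves (4).

*Splitting.* If module $i$ lies on a loop, then $X=\partial h_i/\partial x_{j,b}$ is nonzero somewhere, for some coordinate $b$ of another module $j$ in its component. Freeze the other modules at such a point, and view $X$ as a vector field in $x_i$.

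The field $X$ is a derivative of a family of Killing fields, so its covariant derivative is antisymmetric. It also equals the gradient field $-k_i^{-1}M_i^{-1}\nabla_{x_i}\omega_{j,b}$, so its covariant derivative is symmetric. Hence $X$ is parallel. By the de Rham decomposition theorem (Kobayashi and Nomizu, 1963), a complete, simply connected Riemannian manifold with a nonzero parallel field is isometric to a product with a line. ∎

### C.4 Proof of Theorem 4

Sufficiency is Lemma 1. Conversely, let $h$ be $\lambda$-safe. By Lemmas 2 and 3, each component has a norm with

$$\mu\big(J_C+c(W_C-I)\big)\le\lambda\qquad(J\in\mathcal J(h),\ W\in\mathcal W,\ c>0).$$

Taking $W=I$ gives $\mu(J_C)\le\lambda$. Dividing by $c$ and letting $c\to\infty$ gives $\mu(W_C-I)\le0$. By Lemma 4, the norm is composite. ∎

### C.5 Proof of Theorem 5

We need a rounding inequality of Alon et al. (2006), which refines bounds of Nemirovski et al. (1999) and Charikar and Wirth (2004). We include a proof along their lines to obtain an explicit constant.

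**Lemma 5.** *Let $Q$ be symmetric. Suppose that its indices are colored with $\chi\ge2$ colors, and that $Q_{ab}=0$ whenever $a$ and $b$ share a color. If $y^TQy\le\beta$ whenever all $|y_a|\le1$, then*

$$s:=\max_{|v_a|\le1}\sum_{a,b}Q_{ab}\langle v_a,v_b\rangle\le4\ln(2\chi+2)\,\beta,$$

*where the $v_a$ range over vectors in a Hilbert space.*

*Proof.* Assign to the colors unit vectors with pairwise inner products $-1/(\chi-1)$. Tensoring with them shows that

$$\sum Q_{ab}\langle w_a,w_b\rangle\ge-(\chi-1)\,s\,\max_a|w_a|^2\qquad\text{for all vectors }w_a.$$

Since $Q$ has zero diagonal, $s$ is attained at unit vectors $v_a$. Let $\gamma_a$ be jointly Gaussian and centered, with covariances $\langle v_a,v_b\rangle$. Let $y_a$ be $\gamma_a$ clipped to $[-T,T]$, and put $\eta=e^{-T^2/2}$.

Write $y_a=\alpha\gamma_a+w_a$, where $\alpha=\mathbb E\,y_a\gamma_a=\Pr(|\gamma_a|\le T)\ge1-\eta$. The variable $w_a$ is a function of $\gamma_a$ and is uncorrelated with it, so it is uncorrelated with every $\gamma_b$. Also $\mathbb Ew_a^2\le\mathbb E(|\gamma_a|-T)_+^2\le\eta$. Therefore

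$$T^2\beta\ge\mathbb E\,y^TQy\ge\alpha^2s-(\chi-1)\eta s\ge\big(1-(\chi+1)\eta\big)s.$$

Take $T^2=2\ln(2\chi+2)$. ∎

*Proof of Theorem 5.* The first inequality follows from Lemma 1. For the second, we may assume that $\chi\ge2$ and, after a change of coordinates, that $M_i=I$.

Multiplying the weights on the $l$th component by $\eta^l$ and letting $\eta\to0$ shows that $\lambda_{\rm fb}(L)\le\max_C\lambda_{\rm fb}(L_C)$. So we work on one component and drop the subscript. By Theorem 4, there is a composite norm, with outer norm $N$, in which $\mu(L)\le\lambda_*$.

Let $\lambda<\lambda_{\rm fb}$, and write $K=\operatorname{BlockDiag}(k_iI)$. The convex cone $\{KL+L^TK-2\lambda K:k>0\}$ contains no negative definite matrix. By separation and continuity, there is a nonzero $Z\succeq0$ with

$$\operatorname{tr}(KLZ)\ge\lambda\operatorname{tr}(KZ)\qquad\text{for all }k\ge0.\tag{10}$$

Put $r_i=(\operatorname{tr}Z_{ii})^{1/2}$. Choose $\rho\ge0$ that norms $r$ for $N$ and vanishes wherever $r$ does. Set $k_i=\rho_i/r_i$, with $k_i=0$ if $r_i=0$. Then $\operatorname{tr}(KZ)=N(r)>0$.

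If $|x_i|=r_i$ for all $i$, then $Kx$ norms $x$, and so

$$x^TKLx\le\lambda_*N(r).$$

The left side is affine in each $x_i$ separately. The inequality therefore holds whenever $|x_i|\le r_i$ for all $i$. In particular, it holds on the box $|x_a|\le\sqrt{Z_{aa}}$, where $a$ runs over single neurons.

Apply Lemma 5 to $Q_{ab}=\frac12\sqrt{Z_{aa}Z_{bb}}\,(KL+L^TK)_{ab}$, giving each neuron the color of its module. Since $Z$ is a Gram matrix,

$$\operatorname{tr}(KLZ)\le4\ln(2\chi+2)\,\lambda_*N(r).$$

With (10), this gives $\lambda\le4\ln(2\chi+2)\lambda_*$. Now let $\lambda\uparrow\lambda_{\rm fb}$. ∎

### C.6 Proof of Theorem 6

The coupling will amplify a $d$-dimensional subspace and strongly damp its complement. Fast negative feedback forces the state to spread evenly over that subspace in every short time window. The modules cannot redistribute their energy so quickly. Each must therefore hold enough for its peak activity, which is of order $\ln d$ times its average.

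The geometric part adapts the greedy selection of Dvoretzky and Rogers (1950). Related static gaps appear in Kashin and Szarek (2003) and Alon et al. (2006).

Let $d$ be a large even integer, and put

$$q=d^3,\qquad\delta=d^{-6},\qquad\theta=1+\delta^{-3}.$$

**Step 1: probe vectors.** There are $g_1,\dots,g_q\in\mathbb R^d$ with two properties.

- **(P1)** $\frac12|\zeta|^2\le\frac1q\sum_l(g_l^T\zeta)^2\le\frac32|\zeta|^2$ for all $\zeta$.
- **(P2)** Suppose that each of $\zeta_1,\dots,\zeta_{d/2}$ has distance at least $\rho>0$ from the span of its predecessors. Then $\max_k|g_l^T\zeta_k|\ge\rho\sqrt{\ln d}$ for at least half of the indices $l$.

Take independent standard Gaussian vectors. The expected squared Frobenius norm of $\frac1q\sum g_lg_l^T-I$ is $(d^2+d)/q$. So (P1) holds with probability tending to one.

For (P2), let $g$ be standard Gaussian. Given the earlier inner products, $g^T\zeta_k$ is Gaussian with standard deviation at least $\rho$. For large $d$, its absolute value is at least $\rho\sqrt{\ln d}$ with conditional probability at least $d^{-2/3}$. The set $\{g:\max_k|g^T\zeta_k|<\rho\sqrt{\ln d}\}$ thus has probability at most $e^{-d^{1/3}/2}\le\frac14$.

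This set is an intersection of $d$ half-spaces. Such intersections cut out at most $(q+1)^{d(d+1)}$ subsets of any $q$ points. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), all their empirical frequencies are within $\frac14$ of their probabilities, except with probability at most

$$8(q+1)^{d(d+1)}e^{-q/512}.$$

This tends to zero, which proves (P2).

**Step 2: the matrices.** Let $(e_a)$ be the standard basis of $\mathbb R^d$. For each $a<b$, form the two orthonormal pairs

$$(e_a,e_b)\qquad\text{and}\qquad\Big(\frac{e_a+e_b}{\sqrt2},\frac{e_a-e_b}{\sqrt2}\Big).$$

Let $G$ have the $q$ *probe rows* $g_l^T/\sqrt q$. For each pair $(v,v')$ above, give it two further *paired rows* $v^T/d$ and $v'^T/d$. Then $G$ has $n\le2d^3$ rows. The paired rows contribute at most $2|\zeta|^2/d$ to $|G\zeta|^2$, so (P1) gives

$$\tfrac12|\zeta|^2\le|G\zeta|^2\le2|\zeta|^2.$$

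Let $\Pi$ be the orthogonal projection onto the range of $G$, and put $R=I-\theta(I-\Pi)$. Then $R\preceq I$ and $\|R\|\le\theta$. Let $S$ have $S_{ll'}=1=-S_{l'l}$ for each pair of rows $(l,l')$, and zeros elsewhere.

**Step 3: a static bound.** *Let $z$ be a random vector in $\mathbb R^n$ such that*

- *$|z|\le2$;*
- *$|z_l|\le r_l$ on the probe rows, for constants with $\sum r_l^2\le4$;*
- *$|\mathbb E\,z_lz_{l'}|\le\delta$ for each pair of rows.*

*Then $\mathbb E\,z^TRz\le145/\ln d$.*

Write $z=G\zeta+e$ with $e=(I-\Pi)z$. Then $z^TRz=|G\zeta|^2-\delta^{-3}|e|^2$. We may assume that the expectation is positive, so $\mathbb E|e|^2\le4\delta^3$. Call an outcome *good* if $|e|\le\delta$. The other outcomes have probability at most $4\delta$.

Put $\Sigma=\mathbb E[\zeta\zeta^T\mathbf 1_{\rm good}]$ and $\sigma=\operatorname{tr}\Sigma$. Then $\mathbb E\,z^TRz\le2\sigma+16\delta$. It suffices to show that $\sigma\le72/\ln d$, and we may assume that $\sigma>1/d$.

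On good outcomes, $z_lz_{l'}$ differs from $(G\zeta)_l(G\zeta)_{l'}$ by at most $4\delta$. The other outcomes contribute at most $16\delta$ in absolute value to $\mathbb E\,z_lz_{l'}$. So $|v^T\Sigma v'|\le21d^2\delta$ for every pair. This bounds the off-diagonal entries of $\Sigma$ and half the differences of its diagonal entries. Consequently

$$\Big\|\Sigma-\frac\sigma dI\Big\|\le42d^3\delta\le\frac\sigma{2d},\qquad\text{and so}\qquad\Sigma\succeq\frac\sigma{2d}I.$$

For every subspace $F$ of dimension below $d/2$, it follows that $\mathbb E[\operatorname{dist}(\zeta,F)^2\mathbf 1_{\rm good}]\ge\sigma/4$. We can therefore pick good outcomes $\zeta_1,\dots,\zeta_{d/2}$, one after another, that satisfy the hypothesis of (P2) with $\rho=\sqrt\sigma/2$. Each has $|g_l^T\zeta_k|/\sqrt q\le r_l+\delta$. By (P2),

$$\frac\sigma8\ln d\le\sum_{l=1}^q(r_l+\delta)^2\le(2+\delta\sqrt q)^2\le9.$$

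This proves the bound.

**Step 4: the coupling.** Put

$$\Delta=\frac1{8q\theta},\qquad B=R+\frac3{\delta\Delta}S,\qquad m=\theta d.$$

For each row $l$, take a group of $m$ two-neuron modules with identity metrics and joint state $x^l\in\mathbb R^{2m}$. Let $w\in\mathbb R^{2m}$ equal $1/\sqrt m$ on the first neuron of each module and zero on the second.

Put $L'=B\otimes ww^T$. Let $D$ consist of the $2\times2$ diagonal blocks of $L'$, each of which has norm at most $\theta/m=1/d$. Our coupling is $L=L'-D$. It joins $nm\le4d^{22}$ modules.

**Step 5: the quadratic test requires a large rate.** Let $Z=GG^T\otimes ww^T$. We have $RG=G$. Also $SGG^T$ has zero diagonal, because paired rows are orthogonal. So $BGG^T$ and $GG^T$ have the same diagonal, and $\operatorname{tr}(KL'Z)=\operatorname{tr}(KZ)$ for all module weights $K$. Therefore

$$\operatorname{tr}(KLZ)\ge(1-1/d)\operatorname{tr}(KZ),$$

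which gives $\lambda_{\rm fb}(L)\ge\frac12$.

**Step 6: a small rate is enough.** Let $\Omega(t)$ be piecewise constant, skew-symmetric and block diagonal over the groups. Consider $\dot x=(L'+\Omega(t))x$ with $|x(0)|=1$. With $z_l=w^Tx^l$,

$$\tfrac12\tfrac d{dt}|x^l|^2=z_l(Bz)_l,\qquad\tfrac12\tfrac d{dt}|x|^2=z^TRz\le|x|^2.\tag{11}$$

On $[0,\Delta]$ we thus have $|z|\le|x|\le2$ and $|z_l(Rz)_l|\le4\theta$.

For a probe row, $(Sz)_l=0$. So $z_l^2\le r_l^2:=|x^l(0)|^2+8\theta\Delta$ on $[0,\Delta]$, and $\sum r_l^2\le2$.

For a pair of rows, integrating the first identity in (11) gives

$$\frac3{\delta\Delta}\Big|\int_0^\Delta z_lz_{l'}\,dt\Big|\le2+4\theta\Delta\le3.$$

Step 3 therefore applies to $z(t)$ at a uniformly random time in $[0,\Delta]$. With $\lambda=145/\ln d$, the second identity in (11) yields

$$|x(\Delta)|^2\le1+2\lambda\Delta\le e^{2\lambda\Delta}.$$

Iterating this bound, and using (11) on the last partial window, shows that

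$$\|x(0)\|:=\sup_{t\ge0,\ \Omega(\cdot)}e^{-\lambda t}|x(t)|$$

is finite. It is a norm, and in it $\mu(L'+\Omega)\le\lambda$ for every constant $\Omega$ of the above form. Scaling $\Omega$ gives $\mu(\pm\Omega)\le0$, so the norm is invariant under rotations of each group. It is thus a monotone norm of the lengths $|x^l|$, and hence composite.

In this norm,

$$\mu(L)\le\mu(L')+\mu(-D)\le\frac{145}{\ln d}+\frac1d\le\frac{146}{\ln d}.$$

By Lemma 1, $\lambda_*(L)\le146/\ln d$.

Finally, given a large $p$, take the largest even $d$ with $4d^{22}\le p$, and add uncoupled modules to reach $p$. Both bounds are unaffected, and $\ln d\ge(\ln p)/23$. ∎
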